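\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs}

\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Vs}{V^{\star}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Bell}{e^{\mathrm{Bell}}}
\newcommand{\obj}[1]{\textnormal{\ \small$[\,\mathsf{#1}\,]$}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Proof of the Deep $V$-Learning Policy-Loss Bound:\\
Error Propagation by One Telescoping Sum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
We give a short proof of Kolomeytsev's policy-loss bound for deep $V$-learning
with horizon $H$. The bound controls the expected loss of the final greedy
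policy through six residuals per update and an $L^s$ coverage condition. We
reduce its propagation step to a single telescoping sum in the powers of the
zero-reward Bellman operator. The sum is pointwise, is indexed by transition
depth, and contains the initialization error as one more residual. No
comparison kernel, resolvent, or performance-difference identity is used. The
original weights and initialization term are recovered exactly, for every run
length, every $s\in[2,\infty]$, and every evaluation law. Clipping and strict
discounting are not needed. The level-indexed and deployment bounds follow in
a few lines. For top-slice evaluation, each weight improves from an $\ell^1$
norm of discounted coverage coefficients to their $\ell^s$ norm.
\end{abstract}

\section{Introduction}\label{sec:intro}

Deep $V$-learning produces value functions $V_0,V_1,\ldots,V_K$ by regressing
bootstrapped labels on states. Each update misses the Bellman optimality
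update by an error $e_k=V_{k+1}-\T V_k$. The main theorem of Kolomeytsev
\cite[Theorem~3.18]{kolomeytsev} splits this error into six residuals and
bounds the expected loss of the final greedy policy by a weighted sum of them,
plus an initialization term.

The split is a triangle inequality, and the work lies in propagating the
errors. The proof in \cite{kolomeytsev} follows the analysis of fitted value
iteration \cite{munos,munos_szepesvari}. It expands the value error over past
updates, expands the policy loss over future transitions, substitutes the first
expansion into the second, and sorts the resulting kernel products by length.

We form neither expansion. Let $\M$ be the Bellman operator of the same model
with all rewards set to zero. We follow the potential
\[
\Phi_m=\M^m|\Vs-V^{\pi_K}|+2\sum_{k=K-m}^{K-1}\M^m|\Vs-V_{k+1}|,
\]
where $V_k:=\Vs$ for $k<0$. It equals the policy loss at $m=0$ and vanishes at
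$m=H$. From $m$ to $m+1$ it falls by at most
$2\sum_{k=K-m}^{K-1}\M^m|e_k|$. Summing these decrements and applying
H\"older's inequality gives the weights of the theorem.

\subsection{Setting and analysis}

As in \cite{kolomeytsev}, the tag $\mathsf G$ marks statements about the general
model, and $\mathsf R$ marks statements about a random recursion with bounded
residuals. Our proofs invoke no result of that paper.

\paragraph{Main results.}
\begin{enumerate}[label=(C\arabic*),leftmargin=3em,itemsep=2pt]
\item \emph{Pointwise propagation.} One telescoping sum bounds the policy loss
at every state, with no assumption on coverage or sampling
(Lemma~\ref{lem:telescope}).
\item \emph{The six-residual bound.} Integrating this inequality proves
\cite[Theorem~3.18]{kolomeytsev} with identical constants
(Theorem~\ref{thm:main}).
\item \emph{Level sampling and deployment.} The same inequality gives the
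level-indexed bound, smaller weights under top-slice evaluation, and the bound
for approximate scores (Corollaries~\ref{cor:level} and~\ref{cor:deploy}).
\end{enumerate}
The proof of the main theorem ends with Section~\ref{sec:propagation}.
Section~\ref{subsec:related} credits its ingredients and compares it with
earlier proofs.

\section{Model and algorithm}\label{sec:model}

\subsection{Model assumptions and the zero-reward backup}

\begin{assumption}[Clocked decision process\obj{G}]\label{ass:model}
The nonterminal states form the space $\X=\mathcal S\times\{1,\ldots,H\}$, with
$\mathcal S$ standard Borel. There is one absorbing terminal state with zero
reward. The action set is finite and ordered, the mean reward $R(x,a)$ is
bounded and measurable, and $0<\gamma\le1$. Under the transition kernel $P$, a
step from the slice $L_h:=\mathcal S\times\{h\}$ ends in $L_{h-1}$ or in the
terminal state, where $L_0:=\emptyset$.
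\end{assumption}

Let $\mathcal V$ be the space of bounded measurable functions on $\X$, extended
by zero to the terminal state. Put $P_af(x):=\int_\X f\,dP(\cdot\mid x,a)$ and
\[
Q_V(\cdot,a):=R(\cdot,a)+\gamma P_aV,\qquad
\T V:=\max_aQ_V(\cdot,a),\qquad
\M f:=\gamma\max_aP_af .
\]
A policy $\pi$ is a Markov kernel from $\X$ to the actions. Averaging
$Q_V(\cdot,a)$ and $P_a$ over $\pi$ defines $\T^\pi V$ and $P^\pi$. Ties go to
the first action, so every maximizing selector is measurable. Inequalities
between functions hold at every state. Empty sums and maxima are zero.

\begin{lemma}[Zero-reward backup\obj{G}]\label{lem:backup}
Let $f,g_1,\ldots,g_n\in\mathcal V$ be nonnegative, let $V,W\in\mathcal V$, and
let $m\ge0$.
\begin{enumerate}[label=\textnormal{(\roman*)},nosep]
\item If $f\le\sum_ig_i$, then $\M^mf\le\sum_i\M^mg_i$.
\item If $U=\T$ or $U=\T^\pi$, then $|UV-UW|\le\M|V-W|$.
\item $\M^mf=\gamma^mP^{\sigma_1}\cdots P^{\sigma_m}f$ for some policies
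$\sigma_1,\ldots,\sigma_m$ depending on $f$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) A maximum of sums is at most the sum of the maxima. This gives the case
$m=1$, which iterates.
(ii) Every action satisfies
$|Q_V(\cdot,a)-Q_W(\cdot,a)|=\gamma|P_a(V-W)|\le\M|V-W|$. Maximize or average
over $a$.
(iii) Let $\sigma_i(x)$ maximize $a\mapsto P_a\M^{m-i}f(x)$.
\end{proof}

Each transition lowers the clock by one, so for $f\ge0$ and $x\in L_h$,
\begin{equation}\label{eq:clock}
\M^mf(x)\le\gamma^m\sup_{L_{h-m}}f\quad(m<h),\qquad
\M^mf(x)=0\quad(m\ge h).
\end{equation}
In particular $\M^H=0$. By (i) and (ii), $U^H$ is then a constant map, and its
value is the unique fixed point of $U$. These fixed points are the value
functions $\Vs$ for $U=\T$ and $V^\pi$ for $U=\T^\pi$.

\subsection{Update blocks}

Block $k$ freezes $V_k\in\mathcal V$ and collects transitions with a policy
$\pi^{\mathrm{on}}_k$. It replays records with state law $\rho_k$, a
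probability measure, and action law $\beta_k$, and it fits
$V_{k+1}\in\mathcal V$ to their labels. Let $G_k$ be the mean label given the
state and the block history $\mathcal J_k$. Let $G^{\mathrm{ideal}}_k$ be the
same mean when the outcome of the record is redrawn from the true kernel. Write
$\pi_k$ for the greedy policy of $Q_{V_k}$, and set
\[
\pi^{\mathrm{tgt}}_k:=(1-\eps_k)\pi_k+\eps_k\xi_k,
\]
with deterministic exploration rate $\eps_k\in[0,1]$ and exploration policy
$\xi_k$. Random objects are jointly measurable in the history and the state.
Beyond this, the proof uses only the two assumptions of the next section.

\section{Residual decomposition and policy-loss propagation}
\label{sec:propagation}

\subsection{Coverage and residuals}

Let $\mu$ be the restriction of the evaluation law to $\X$, and put
$p_h:=\mu(L_h)$. The following hypotheses are those of
\cite[Section~3]{kolomeytsev}.

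\begin{assumption}[$L^s$ concentrability\obj{R}]\label{ass:coverage}
Let $s\in[2,\infty]$ have conjugate exponent $p\in[1,2]$. There are
deterministic $d_s(m)<\infty$ for which the following holds almost surely. For
all $k$, all $1\le m<H$, and all policies $\sigma_1,\ldots,\sigma_m$, the
measure $\mu P^{\sigma_1}\cdots P^{\sigma_m}$ has a density with respect to
$\rho_k$ whose $L^s(\rho_k)$ norm is at most $d_s(m)$.
\end{assumption}

\begin{assumption}[Six residual envelopes\obj{R}]\label{ass:residuals}
For every $k$, the following bounds hold almost surely, with deterministic
right-hand sides:
\begin{align*}
\E\bigl[\|V_{k+1}-G_k\|_{2,\rho_k}\bigm|\mathcal J_k\bigr]
 &\le\eps_{\mathrm{fit},k},&
\|G_k-G_k^{\mathrm{ideal}}\|_{2,\rho_k}&\le\eps_{\mathrm{ker},k},\\
\|G_k^{\mathrm{ideal}}-\T^{\beta_k}V_k\|_{2,\rho_k}&\le\eps_{\mathrm{tgt},k},&
\|\T^{\beta_k}V_k-\T^{\pi_k^{\mathrm{on}}}V_k\|_{2,\rho_k}
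 &\le\eps_{\mathrm{buf},k},\\
\|\T^{\pi_k^{\mathrm{on}}}V_k-\T^{\pi_k^{\mathrm{tgt}}}V_k\|_{p,\rho_k}
 &\le\eps^{(p)}_{\mathrm{act},k},&
\|\T^{\xi_k}V_k-\T V_k\|_{2,\rho_k}&\le\bar D^{\mathrm{exp}}_k .
\end{align*}
Their total is
$\Bell_{k,p}:=\eps_{\mathrm{fit},k}+\eps_{\mathrm{ker},k}+\eps_{\mathrm{tgt},k}
+\eps_{\mathrm{buf},k}+\eps^{(p)}_{\mathrm{act},k}+\eps_k\bar D^{\mathrm{exp}}_k$.
\end{assumption}

\subsection{Pointwise propagation}

Extend the run backwards by $V_k:=\Vs$ for $k<0$, and put
$e_k:=V_{k+1}-\T V_k$ for every integer $k<K$. Then $e_{-1}=V_0-\Vs$ is the
initialization error, and $e_k=0$ for $k<-1$.

\begin{lemma}[Telescoping over depth\obj{G}]\label{lem:telescope}
Under Assumption~\ref{ass:model}, any $V_0,\ldots,V_K\in\mathcal V$ satisfy
\begin{equation}\label{eq:pointwise}
|\Vs-V^{\pi_K}|\le2\sum_{m=1}^{H-1}\ \sum_{k=K-m}^{K-1}\M^m|e_k| .
\end{equation}
\end{lemma}

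\begin{proof}
Write $\pi:=\pi_K$, $u:=|\Vs-V^\pi|$, and $z_k:=|\Vs-V_k|$. Since
$\T V_K=\T^\pi V_K$, Lemma~\ref{lem:backup}(ii) gives
\begin{align*}
u&\le|\T\Vs-\T V_K|+|\T^\pi V_K-\T^\pi\Vs|+|\T^\pi\Vs-\T^\pi V^\pi|
 \le2\M z_K+\M u,\\
z_{k+1}&\le|\T\Vs-\T V_k|+|e_k|\le\M z_k+|e_k|\qquad(k<K).
\end{align*}
Insert these bounds into $\Phi_m:=\M^mu+2\sum_{k=K-m}^{K-1}\M^mz_{k+1}$, using
Lemma~\ref{lem:backup}(i):
\begin{align*}
\Phi_m&\le\M^{m+1}u+2\M^{m+1}z_K
 +2\sum_{k=K-m}^{K-1}\bigl(\M^{m+1}z_k+\M^m|e_k|\bigr)\\
&=\Phi_{m+1}+2\sum_{k=K-m}^{K-1}\M^m|e_k| .
\end{align*}
Sum over $0\le m<H$, and note that $\Phi_0=u$ and $\Phi_H=0$.
\end{proof}

\subsection{Finite-horizon policy-loss bound}

Let $D_{0,h}$ be deterministic constants with
$\sup_{L_h}|\Vs-V_0|\le D_{0,h}$ almost surely, and define
\begin{gather*}
\mathcal B_K:=2\sum_{h=1}^Hp_h\sum_{m=K+1}^{h-1}\gamma^mD_{0,h-m},\qquad
w_{K,k}:=2\sum_{m=K-k}^{H-1}\gamma^md_s(m),\\
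\phi_{s,K}:=\sum_{m=1}^{H-1}\min\{K,m\}\gamma^md_s(m).
\end{gather*}
Thus $\mathcal B_K=0$ for $K\ge H-1$, and $w_{K,k}=0$ for $k\le K-H$.

\begin{theorem}[Kolomeytsev's six-residual bound\obj{R}]\label{thm:main}
Under Assumptions~\ref{ass:model}, \ref{ass:coverage},
and~\ref{ass:residuals}, for every $K\ge1$,
\begin{equation}\label{eq:main}
\E\|\Vs-V^{\pi_K}\|_{1,\mu}
\le\mathcal B_K+\sum_{k=0}^{K-1}w_{K,k}\,\Bell_{k,p}
\le\mathcal B_K+2\phi_{s,K}\max_{\max\{0,K-H+1\}\le k<K}\Bell_{k,p}.
\end{equation}
\end{theorem}

\begin{proof}
Fix a realization on which the almost-sure hypotheses hold, and integrate
\eqref{eq:pointwise} against $\mu$. The terms with $k<-1$ vanish. The terms
with $k=-1$ have $m\ge K+1$, so by \eqref{eq:clock} they contribute at most
$\mathcal B_K$. For $k\ge0$, Lemma~\ref{lem:backup}(iii) and H\"older's
inequality give
\begin{equation}\label{eq:holder}
\int\M^m|e_k|\,d\mu
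=\gamma^m\int|e_k|\,d(\mu P^{\sigma_1}\cdots P^{\sigma_m})
\le\gamma^md_s(m)\|e_k\|_{p,\rho_k}.
\end{equation}
The $\sigma_i$ depend on the realization, which is allowed because
Assumption~\ref{ass:coverage} covers all policies at once. Block $k$ occurs
exactly at the depths $K-k\le m<H$. Hence, almost surely,
\begin{equation}\label{eq:pathwise}
\|\Vs-V^{\pi_K}\|_{1,\mu}
\le\mathcal B_K+\sum_{k=0}^{K-1}w_{K,k}\|e_k\|_{p,\rho_k}.
\end{equation}

By the definition of $\pi_k^{\mathrm{tgt}}$, we have
$\T^{\pi_k^{\mathrm{tgt}}}V_k-\T V_k=\eps_k(\T^{\xi_k}V_k-\T V_k)$. The six
differences in Assumption~\ref{ass:residuals}, with the last multiplied by
$\eps_k$, therefore add up to $e_k$. Since
$\|\cdot\|_{p,\rho_k}\le\|\cdot\|_{2,\rho_k}$, the triangle inequality gives
$\E\|e_k\|_{p,\rho_k}\le\Bell_{k,p}$. Taking expectations in
\eqref{eq:pathwise} proves the first inequality. Depth $m$ carries
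$\min\{K,m\}$ blocks $k\ge0$, so $\sum_{k=0}^{K-1}w_{K,k}=2\phi_{s,K}$, which
proves the second.
\end{proof}

\begin{remark}[Agreement with the original statement\obj{R}]
The constants $\mathcal B_K$ and $\phi_{s,K}$ are the $\mathcal B_K$ and
$\phi^{(H)}_{s,K}$ of \cite{kolomeytsev}. The weight $w^{(H)}_{K,k}$ there is
$w_{K,k}$, written with $m=\ell+K-k$. That paper also assumes $\gamma<1$ and
level-wise clipped iterates, neither of which was used above.
\end{remark}

\section{Level sampling and deployment}\label{sec:consequences}

\subsection{Top-slice evaluation}

\begin{corollary}[Level-indexed and shared-law weights\obj{R}]\label{cor:level}
Let Assumption~\ref{ass:model} hold, and let $\mu$ be carried by $L_H$.
\begin{enumerate}[label=\textnormal{(\alph*)},itemsep=2pt]
\item Let $\rho_k^{(h)}$ be probability laws on $L_h$, for $1\le h<H$. Suppose
that Assumption~\ref{ass:coverage} holds at each depth $m$ with $s=2$, law
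$\rho_k^{(H-m)}$, and constant $c^{\mathrm{lev}}_2(m)^{1/2}$. Suppose that
Assumption~\ref{ass:residuals} holds under each $\rho_k^{(h)}$ with total
$\bar e_{k,h}$. Then
\[
\E\|\Vs-V^{\pi_K}\|_{1,\mu}\le\mathcal B_K
+2\sum_{k=0}^{K-1}\sum_{m=K-k}^{H-1}
\gamma^m c^{\mathrm{lev}}_2(m)^{1/2}\,\bar e_{k,H-m}.
\]
\item Under the hypotheses of Theorem~\ref{thm:main}, the first inequality in
\eqref{eq:main} holds with the weights
\[
\widetilde w_{K,k}:=2\bigl\|\bigl(\gamma^md_s(m)\bigr)_{K-k\le m<H}\bigr\|_{\ell^s}
\le w_{K,k}.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), use $\rho_k^{(H-m)}$ in \eqref{eq:holder} and conclude as before. For
(b), the measure in \eqref{eq:holder} is carried by $L_{H-m}$, so $e_k$ may be
replaced there by $e_k\mathbf 1_{L_{H-m}}$. The slices are disjoint, whence
$\sum_m\|e_k\mathbf 1_{L_{H-m}}\|_{p,\rho_k}^p\le\|e_k\|_{p,\rho_k}^p$.
H\"older's inequality for the sum over $m$ now gives \eqref{eq:pathwise} with
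$\widetilde w_{K,k}$.
\end{proof}

Part (a) is the propagation bound of \cite[Theorem~3.19]{kolomeytsev}. To see
the gain in (b), take one state per level, no early termination, uniform
replay, and $s=2$, so that $d_2(m)=\sqrt H$. The new weights sum to at most
$2H^2$. The original ones sum to order $H^{5/2}$ when $K\ge H-1$ and
$(1-\gamma)H$ stays bounded. This is consistent with
\cite[Corollary~3.7]{kolomeytsev}, whose lower bound concerns the coefficient
$\phi_{s,K}$ and not the policy loss.

\subsection{Approximate-score controller}

The next statement recovers \cite[Theorem~6.1]{kolomeytsev}.

\begin{corollary}[Deployment with score error\obj{R}]\label{cor:deploy}
In the setting of Theorem~\ref{thm:main}, let $\widehat\pi$ be greedy for a
measurable score $\widehat Q$. Suppose that, almost surely,
$\|\widehat Q-Q_{V_K}\|_\infty\le\eta$ and
$\mu(P^{\widehat\pi})^\ell\mathbf1\le\bar q_\ell$ for $0\le\ell<H$, with
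$\eta$ and $\bar q_\ell$ deterministic. Then
\[
\E\|\Vs-V^{\widehat\pi}\|_{1,\mu}\le\mathcal B_K
+\sum_{k=0}^{K-1}w_{K,k}\,\Bell_{k,p}
+2\eta\sum_{\ell=0}^{H-1}\gamma^\ell\bar q_\ell .
\]
\end{corollary}

\begin{proof}
The function $g:=\T V_K-\T^{\widehat\pi}V_K$ takes values in $[0,2\eta]$. The
operator $UV:=\T^{\widehat\pi}V+g$ obeys the inequality of
Lemma~\ref{lem:backup}(ii), satisfies $UV_K=\T V_K$, and fixes
$W:=V^{\widehat\pi}+\sum_{\ell=0}^{H-1}(\gamma P^{\widehat\pi})^\ell g$. The
proof of Lemma~\ref{lem:telescope} used only these three properties of
$\T^\pi$ and $V^\pi$. Thus \eqref{eq:pointwise} and \eqref{eq:main} hold with
$W$ in place of $V^{\pi_K}$. Finally,
$\|W-V^{\widehat\pi}\|_{1,\mu}\le2\eta\sum_{\ell=0}^{H-1}\gamma^\ell\bar q_\ell$.
\end{proof}

\subsection{Related work}\label{subsec:related}

\paragraph{Deep $V$-learning.}
The statement of Theorem~\ref{thm:main}, the six residuals, and the triangle
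inequality that combines them are due to Kolomeytsev \cite{kolomeytsev}. We
replace the propagation argument, namely Lemmas~3.9 and~3.10 of that paper and
the five-step proof of the latter. Table~\ref{tab:comparison} lists the
changes. The longer argument has a by-product that ours lacks. It identifies
the occupancies realized by a run, and so supports the weaker coverage
condition of \cite[OA.1]{kolomeytsev}. Because $\M$ maximizes over actions, we
use coverage of all policies, as the main theorem assumes.

\begin{table}[ht]\centering\small
\caption{Steps of the propagation proof in \cite{kolomeytsev} and their
replacements.}\label{tab:comparison}
\begin{tabular}{@{}ll@{}}
\toprule
Original step & Present proof\\
\midrule
Comparison kernel spliced from two greedy policies & Lemma~\ref{lem:backup}(ii)\\
Unrolled recursion, loss resolvent, and their composition & One telescoping sum\\
Two families of occupancy measures & One estimate, \eqref{eq:holder}\\
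Separate branches for the initial error & The term $k=-1$\\
Regrouping and truncating products by length & Depth is the summation index\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Fitted value and $Q$-iteration.}
Propagation through products of policy kernels is developed in
\cite{munos,munos_szepesvari} and remains in current use \cite{haussmann}.
Farahmand, Munos, and Szepesv\'ari \cite{farahmand} pair residuals with $L^2$
norms of densities, as in \eqref{eq:holder}. The shortest earlier argument we
know is that of Chen and Jiang \cite{chen_jiang}, written for $Q$-functions and
a single coverage constant. It also has two expansions. A
performance-difference identity \cite{kakade_langford} expands the loss along
the final policy, with one branch for the optimal action and one for the greedy
action. A recursion over admissible distributions, built from an auxiliary
comparison policy, then expands the value error. Lemma~\ref{lem:telescope} needs
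no such identity, no auxiliary or optimal policy, and no distributions.
Corollary~\ref{cor:level}(b) is close to the observation of Xie and Jiang
\cite{xie_jiang} that per-step coverage coefficients can be loose on a chain.

\paragraph{Supremum-norm bounds.}
The two one-step inequalities in the proof of Lemma~\ref{lem:telescope} are
pointwise forms of the greedy-policy estimate of Singh and Yee
\cite{singh_yee} and of the usual contraction estimate for approximate value
iteration \cite{bertsekas_tsitsiklis}. The operator $\M$ takes the place of
the scalar $\gamma$.

\paragraph{Dominating operators.}
The operator $\M$ is not new. It is the one-player case of the operator
$T^{\max}$ that Akian, Gaubert, Qu, and Saadi \cite[Section~III]{akian} take
from earlier work and use to obtain contraction rates in weighted supremum
norms. Domination of all policy operators by one discount operator also appears
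in abstract dynamic programming \cite{longrun}. Our contribution is the
potential $\Phi_m$, which turns this domination directly into the
depth-by-depth policy-loss bound.

\section{Conclusion}\label{sec:conclusion}

We proved the six-residual bound for deep $V$-learning, with its original
constants, from one telescoping sum, H\"older's inequality, and the triangle
inequality. The window of $H-1$ blocks, the multiplicity $\min\{K,m\}$, and the
initialization term can all be read from the index range of
\eqref{eq:pointwise}. Since that inequality holds before any measure is chosen,
it also covers level-wise sampling and deployment, and it gives smaller weights
when evaluation starts from the top slice.

\begin{thebibliography}{99}\small

\bibitem{kolomeytsev}
Y.~Kolomeytsev. A convergence framework for deep $V$-learning: Error
propagation and sharp action-gap bounds. arXiv:2609.18782, 2026.

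\bibitem{munos}
R.~Munos. Performance bounds in $L_p$-norm for approximate value iteration.
\emph{SIAM Journal on Control and Optimization}, 46(2):541--561, 2007.

\bibitem{munos_szepesvari}
R.~Munos and C.~Szepesv\'ari. Finite-time bounds for fitted value iteration.
\emph{Journal of Machine Learning Research}, 9:815--857, 2008.

\bibitem{haussmann}
M.~Hau{\ss}mann, M.~M. \c{C}elikok, and M.~Kandemir. Fitted Q-iteration with
continuous actions and adaptive data: Smoothed coverage and minimax rates.
arXiv:2605.05791, 2026.

\bibitem{farahmand}
A.-m. Farahmand, R.~Munos, and C.~Szepesv\'ari. Error propagation for
approximate policy and value iteration. In \emph{Advances in Neural Information
Processing Systems}, volume~23, pages 568--576, 2010.

\bibitem{chen_jiang}
J.~Chen and N.~Jiang. Information-theoretic considerations in batch
reinforcement learning. In \emph{International Conference on Machine Learning},
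pages 1042--1051, 2019. arXiv:1905.00360.

\bibitem{kakade_langford}
S.~Kakade and J.~Langford. Approximately optimal approximate reinforcement
learning. In \emph{International Conference on Machine Learning}, pages
267--274, 2002.

\bibitem{xie_jiang}
T.~Xie and N.~Jiang. $Q^\star$ approximation schemes for batch reinforcement
learning: A theoretical comparison. In \emph{Uncertainty in Artificial
Intelligence}, 2020. arXiv:2003.03924.

\bibitem{singh_yee}
S.~P. Singh and R.~C. Yee. An upper bound on the loss from approximate
optimal-value functions. \emph{Machine Learning}, 16(3):227--233, 1994.

\bibitem{bertsekas_tsitsiklis}
D.~P. Bertsekas and J.~N. Tsitsiklis. \emph{Neuro-Dynamic Programming}. Athena
Scientific, 1996.

\bibitem{akian}
M.~Akian, S.~Gaubert, Z.~Qu, and O.~Saadi. Solving ergodic Markov decision
processes and perfect information zero-sum stochastic games by variance reduced
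deflated value iteration. In \emph{IEEE Conference on Decision and Control},
2019. arXiv:1909.06185.

\bibitem{longrun}
\emph{A general theory of dynamic programming under long run discount
conditions}. arXiv:2612.38181, 2026.

\end{thebibliography}

\end{document}
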